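# A Sharp Complexity Threshold for Almost Anonymous Two-Action Games with Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoulakis et al. [2026] compute exact Nash equilibria in polynomial time for $n$-player anonymous games with two actions and linear utilities. We determine how much anonymity this result needs. Let player $i$ count opponent $j$ with weight $w_{ij}$, so that anonymity is the case $w_{ij}=1$. Let $\delta$ be the largest deviation $|w_{ij}-1|$, and let $\rho$ be the largest row or column sum of these deviations.

For every fixed $\gamma\in(0,1)$, we prove that computing an exact equilibrium is PPAD-complete when $\rho\le 1+\gamma$ and $\delta\le(4+\gamma)/n$. We also give a polynomial-time algorithm when $\rho\le1-\gamma$ and $\delta\le\gamma^4/10^4$. Thus, when individual deviations are small, the complexity changes at $\rho=1$. In terms of $\delta$ alone, it changes at $\Theta(1/n)$. Finally, we show that the problem is hard if each player merely ignores at most two opponents, and that with three actions it is hard already for $\delta\le2^{-n}$.

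## 1 Introduction

In an anonymous game, a player cares about how many opponents take each action and not about who they are. In applications this is an idealization, since some opponents usually matter slightly more than others. It is therefore natural to ask whether algorithms for anonymous games tolerate such differences.

With a constant number of actions, anonymous games admit a PTAS [Daskalakis and Papadimitriou, 2015]. Exponentially accurate equilibria are PPAD-hard to compute with seven actions [Chen et al., 2015], and even with two [Liu, 2026]. These reductions use nonlinear utilities. For two actions and linear utilities, Fasoulakis et al. [2026] find an exact equilibrium in $O(n^3)$ arithmetic operations. They divide the players into *maximizers*, who follow the crowd, and *minimizers*, who oppose it, and they prove that some equilibrium has at most one mixing minimizer.

Without anonymity, linear two-action games are polymatrix games, which are PPAD-hard [Rubinstein, 2018, Papadimitriou and Peng, 2021, Deligkas et al., 2022]. Fasoulakis et al. point to player-specific interactions as the source of this difference. However, the known hard instances are built from sparse networks and are far from anonymous. Arditti et al. [2020] study perturbations of network games with both types of players, but their focus is the persistence of pure equilibria. We study the following question:

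*How far from anonymous can a two-action game with linear utilities be before computing an equilibrium becomes intractable?*

**Our contributions.** We let player $i$ count opponent $j$ with weight $w_{ij}$, and we measure the departure from anonymity by the parameters $\delta$ and $\rho$ above. Fix $\gamma\in(0,1)$. Our lower bound is the following.

**Theorem 1** (Informal; formal version in Theorem 3). *Computing an exact Nash equilibrium of a weighted two-action linear game is PPAD-complete, even if $\rho\le1+\gamma$ and $\delta\le(4+\gamma)/n$.*

In these games, no player's count is ever wrong by much more than one opponent. We match the bound with an algorithm.

**Theorem 2** (Informal; formal version in Theorem 5). *An exact Nash equilibrium of a weighted two-action linear game can be computed in polynomial time if $\rho\le1-\gamma$ and $\delta\le\gamma^4/10^4$. The same holds if $\delta\le(1-\gamma)/n$.*

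This requires a new characterization, because arbitrarily small deviations can force three minimizers to mix (Example 1). If the deviations in each row sum to at most $1/6$, three mixing minimizers suffice, and we find an equilibrium in $O(n^3\log n)$ arithmetic operations (Theorem 4).

We prove two further limits. If all weights are $0$ or $1$ and each player ignores at most two opponents, then even approximate equilibria are hard to compute (Theorem 6). With three actions, exact equilibria are hard under exponentially small deviations (Theorem 7).

**Technical overview.** We use a weighted form of the self-inclusion best response of Fasoulakis et al. [2026], which expresses each player's behavior in terms of the total mass $S$ on action 1.

For the lower bound, we simulate a circuit of Mehta [2014] with geometrically decreasing probabilities. Such scales also appear in Chen et al. [2015]. The circuit's exponentially small output must then be amplified and fed back to its input. Two competing groups of maximizers provide arbitrarily large amplification as their total deviation approaches one. A pool of minimizers keeps these groups mixing. Daskalakis and Papadimitriou [2015] and Liu [2026] also use auxiliary players to control the aggregate.

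For the algorithm, we fix the minimizers' supports and vary $S$. If a change of support jumps over the equilibrium condition, we show that several minimizers can mix at once. Letting them do so produces a sign change that survives the perturbation. To reach $\rho=1-\gamma$, we also damp the maximizers' response, which makes the game look anonymous locally.

## 2 Preliminaries

**Notation.** Let $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. For a vector $\boldsymbol p$, we write $\Sigma\boldsymbol p$ for the sum of its coordinates, and $p(X)=\sum_{j\in X}p_j$. The expression $a\pm b$ denotes a number in $[a-b,a+b]$. All input numbers are rational.

**Weighted linear games.** Player $i$ chooses action 1 with probability $p_i$ and action 0 otherwise. Her utility for each action is an affine function of the weighted count $c_i=\sum_{j\ne i}w_{ij}p_j$. We write her gain from playing 1 instead of 0 as $a_i(c_i-\tau_i)$.

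She is a *maximizer* if $a_i>0$ and a *minimizer* if $a_i<0$. A player whose gain is constant can be replaced by a maximizer whose threshold makes one of her optimal actions dominant. We write $\boldsymbol p=(\boldsymbol x,\boldsymbol y)$, where $\boldsymbol x$ belongs to the minimizers and $\boldsymbol y$ to the maximizers.

**Distance from anonymity.** Put $e_{ij}=w_{ij}-1$ for $i\neq j$ and $e_{ii}=0$. Define

$$\delta=\max_{i,j}|e_{ij}|,\qquad \rho_{\rm row}=\max_i\sum_j|e_{ij}|,\qquad \rho=\max\Big\{\rho_{\rm row},\ \max_j\sum_i|e_{ij}|\Big\}.$$

Note that $\rho\le(n-1)\delta$. The games of Fasoulakis et al. [2026] are those with $\delta=0$.

**Nash equilibrium.** In an $\epsilon$-Nash equilibrium, no player can gain more than $\epsilon$ by deviating. An exact equilibrium has $\epsilon=0$. Our games are polymatrix games, so computing an exact equilibrium is in PPAD [Etessami and Yannakakis, 2010].

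Define the *signal* of player $i$ by

$$t_i(S,\boldsymbol p)=S-\tau_i+\sum_j e_{ij}p_j .$$

If $S=\Sigma\boldsymbol p$, then $t_i-p_i=c_i-\tau_i$. This gives the following description.

**Observation 1.** *A profile $\boldsymbol p$ is an equilibrium if and only if, for $S=\Sigma\boldsymbol p$:*

- *every maximizer has $p_i=\operatorname{clip}(t_i)$;*
- *every minimizer has $p_i=0$ and $t_i\ge0$, or $p_i=1$ and $t_i\le1$, or $p_i=t_i$.*

## 3 Hardness above the threshold

**Theorem 3.** *For every fixed $\gamma\in(0,1)$, computing an exact equilibrium is PPAD-complete for weighted two-action linear games with $\rho\le1+\gamma$ and $\delta\le(4+\gamma)/n$.*

Mehta [2014] proved that the following problem is PPAD-hard. The input is a circuit computing a map $F:[0,1]^2\to[0,1]^2$, using rational constants, addition, maximum, and multiplication by rational constants. The task is to find an exact fixed point of $F$.

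Using $\max\{a,b\}=a+\max\{0,b-a\}$, we write the circuit as a sequence of gates

$$z_k=\max\{0,f_k(\boldsymbol u,z_1,\dots,z_{k-1})\},\qquad k=1,\dots,q.$$

Here each $f_k$ is affine, and each output $F_\nu(\boldsymbol u)$, for $\nu\in\{1,2\}$, is an affine form in $(\boldsymbol u,z_1,\dots,z_q)$. For each $\nu$ we append two gates $o_\nu$ and $o'_\nu$. The first uses this affine form, and the second uses the same form minus 1. Let $R\ge1$ be an integer of polynomial bit length that bounds the absolute values of all coefficients and of all gate values on $[0,1]^2$.

### 3.1 The construction

Choose a polynomially bounded integer $m$ with $2m-1\ge(4q+24)/\gamma$. Set

$$Q=4m+q+4,\quad n=2Q,\quad \omega=\frac{\gamma}{16Rn},\quad \zeta=\omega^{q+2},\quad d=\frac{1-\zeta}{2m-1},\quad \xi=\frac1{16m},$$

where we may assume that $\gamma$ is rational. Gate $k\le q$ has scale $\omega_k=\omega^k$. The four appended gates have scale $\omega^{q+1}$.

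The game has a pool of $Q$ minimizers, four groups $A_1,B_1,A_2,B_2$ of $m$ maximizers each, and one maximizer for every gate. We abbreviate

$$s=S-Q+\frac d2,\qquad \hat u_\nu=\frac{p(A_\nu)-p(B_\nu)}{2m\xi},\qquad \hat z_k=\frac{p_k}{\omega_k},\qquad v_\nu=\hat z_{o_\nu}-\hat z_{o'_\nu}.$$

The players' signals are

$$
\begin{aligned}
t_i&=S-Q &&\text{for $i$ in the pool},\\
t_i&=s+d\,p(A_\nu\setminus\{i\})-d\,p(B_\nu)+\zeta\xi v_\nu &&\text{for } i\in A_\nu,\\
t_i&=s+d\,p(B_\nu\setminus\{i\})-d\,p(A_\nu)-\zeta\xi v_\nu &&\text{for } i\in B_\nu,\\
t_k&=s-\tfrac{1+d}{2m}\,p(A_1\cup B_1)+\omega_kf_k(\hat{\boldsymbol u},\hat{\boldsymbol z}) &&\text{for a gate } k.
\end{aligned}
$$

Each signal is $S$ plus an affine function of the other players' probabilities, so it specifies a threshold and a row of weights. All numbers have polynomial bit length.

**Lemma 1.** *The game has $\rho\le1+\gamma$ and $\delta\le(4+\gamma)/n$.*

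*Proof.* The terms $\zeta\xi v_\nu$ and $\omega_kf_k$ contribute at most $8R\omega=\gamma/(2n)$ to any $|e_{ij}|$. Hence they contribute at most $\gamma/2$ to any row or column sum.

The remaining coefficients have absolute value at most $1/(2m-1)$, and

$$\frac{n}{2m-1}=4+\frac{2q+12}{2m-1}\le4+\frac\gamma2 .$$

Their absolute row sums are at most $1+d$. Their absolute column sums are at most $1+(q+4)/(2m-1)$. Both bounds are at most $1+\gamma/2$. ∎

### 3.2 Recovering a fixed point

**Lemma 2.** *In every equilibrium, $\boldsymbol v=(v_1,v_2)$ is a fixed point of $F$.*

*Proof.* If $S<Q$, the whole pool plays 1, which gives $S\ge Q$. If $S>Q+1$, the whole pool plays 0, which gives $S\le Q$. Therefore $S\in[Q,Q+1]$. Since $1/(4m)\le d\le1$, we get

$$\mu:=\frac{s}{1+d}\in\Big[\frac{d}{2+2d},\,1-\frac d{2+2d}\Big]\subseteq[\xi,1-\xi].$$

The signal of $o_\nu$ exceeds that of $o'_\nu$ by exactly $\omega^{q+1}$. Hence $v_\nu\in[0,1]$.

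Fix $s$ and $v_\nu$ at their equilibrium values. The equations $p_i=\operatorname{clip}(t_i)$ for $i\in A_\nu\cup B_\nu$ define an $\ell_\infty$-contraction with factor $d(2m-1)=1-\zeta$, so they have a unique solution. This solution is $\mu+\xi v_\nu$ on $A_\nu$ and $\mu-\xi v_\nu$ on $B_\nu$. Indeed, these values lie in $[0,1]$, and

$$s+d(m-1)(\mu+\xi v_\nu)-dm(\mu-\xi v_\nu)+\zeta\xi v_\nu=\mu+\xi v_\nu .$$

The calculation for $B_\nu$ is symmetric.

It follows that $\hat{\boldsymbol u}=\boldsymbol v$ and $p(A_1\cup B_1)=2m\mu$. The first two terms of each gate signal therefore cancel, leaving $p_k=\operatorname{clip}(\omega_kf_k(\boldsymbol v,\hat{\boldsymbol z}))$. Since $\omega_kR\le1$, induction shows that $\hat z_k$ is the value of gate $k$ on input $\boldsymbol v$. In particular,

$$v_\nu=\max\{0,F_\nu(\boldsymbol v)\}-\max\{0,F_\nu(\boldsymbol v)-1\}=F_\nu(\boldsymbol v).\qquad∎$$

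Lemmas 1 and 2 prove Theorem 3. By increasing $m$, we can also make the hard games satisfy $\delta\le\gamma^4/10^4$, the entrywise condition of Theorem 5 below.

## 4 Polynomial time algorithms via characterization of equilibria

We first show that the characterization for anonymous games fails under arbitrarily small perturbations.

**Example 1.** Take three minimizers with threshold 1, indexed modulo 3. Let $w_{i,i+1}=1+\delta$ and $w_{i,i-1}=1-\delta$, where $0<\delta<1$.

There is no pure equilibrium. If at least two players choose 1, then some such player $i$ has $p_{i+1}=1$ and deviates. If only $i$ chooses 1, then $i+1$ deviates. If nobody chooses 1, everybody deviates.

A mixing player $i$ requires $(1+\delta)p_{i+1}+(1-\delta)p_{i-1}=1$, which forces $i+1$ to mix. Thus all three players mix in every equilibrium.

### 4.1 Branches

Let $K$ and $M$ be disjoint sets of minimizers. The *branch* $(K,M)$ assigns to each $S\in\mathbb R$ the profile $\boldsymbol p$ that solves the following system:

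- $p_a=1$ for $a\in K$;
- $p_a=\operatorname{clip}(t_a(S,\boldsymbol p))$ for $a\in M$;
- $p_a=0$ for all other minimizers;
- $p_i=\operatorname{clip}(t_i(\sigma,\boldsymbol p))$ for all maximizers.

For *direct* branches we set $\sigma=S$. For *damped* branches we set $\sigma=2S-\Sigma\boldsymbol p$. Each algorithm uses only one of the two kinds.

We will verify that the branches we use are *regular*. This means that the solution is unique and continuous in $S$, and that each minimizer's signal increases strictly from $-\infty$ to $+\infty$.

A point of a branch is *feasible* if $t_a\le1$ for all $a\in K\cup M$ and $t_a\ge0$ for all minimizers $a\notin K$. On a regular branch, the feasible values of $S$ form a closed interval. Define

$$g=S-\Sigma\boldsymbol x,\qquad h=S-\Sigma\boldsymbol p=g-\Sigma\boldsymbol y .$$

If $h=0$, then $\sigma=S=\Sigma\boldsymbol p$. So a feasible zero of $h$ is an equilibrium, by Observation 1. If a regular branch has feasible points but no feasible zero, we call it *positive* or *negative* according to the sign of $h$ on its feasible interval.

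Uniqueness implies that neighboring branches meet. A feasible point of $(K,\{a\})$ with $t_a=0$ is a feasible point of $(K,\emptyset)$ with $t_a=0$, and conversely. The same holds for $t_a=1$ and the branch $(K\cup\{a\},\emptyset)$.

### 4.2 Characterization of equilibria

Define the *center* of player $i$ as $\bar\theta_i=\tau_i-\frac12\sum_je_{ij}$. For every $S$ and $\boldsymbol p$,

$$t_i(S,\boldsymbol p)=S-\bar\theta_i\pm\rho_{\rm row}/2. \tag{1}$$

Sort the minimizers by decreasing center, and let $K_k$ consist of the first $k$.

**Lemma 3** (Sign change). *Suppose that $\rho_{\rm row}\le1$ and that the branches $(K_k,\emptyset)$ are regular. Then either one of them has a feasible zero, or for some $\ell$ the branch $(K_\ell,\emptyset)$ is positive and $(K_{\ell+1},\emptyset)$ is negative.*

*Proof.* If $i$ is the $(k+1)$st minimizer, then (1) shows that $(K_k,\emptyset)$ and $(K_{k+1},\emptyset)$ are both feasible at $\bar\theta_i+1/2$. The branch $(K_0,\emptyset)$ is feasible for all large $S$, where $h>0$. The last branch is feasible for all very negative $S$, where $h<0$. ∎

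The next lemma turns this sign change into an equilibrium. Both algorithms rely on it.

**Lemma 4** (Three mixers). *Let $\theta_a$ be a real number for each minimizer $a$. Let $K=L\cup\{i\}$ be a set of minimizers with $i\notin L$, such that $\theta_a\ge\theta_i\ge\theta_z$ for all $a\in L$ and all minimizers $z\notin K$.*

*Consider the branches obtained from $(L,\emptyset)$ by changing the roles of at most three minimizers. Suppose that they are regular, and that their points with $S\in[\theta_i-1,\theta_i+2]$ satisfy the following conditions.*

*(A) Every minimizer has $t_a=S-\theta_a\pm1/12$.*

*(B) If two such points have $S'\ge S+1/2$, $g'\le g$ and $h\le0$, then $h'\le0$.*

*If $(L,\emptyset)$ is positive and $(K,\emptyset)$ is negative, then one of these branches has a feasible zero.*

*Proof.* Suppose not. Put

$$\alpha=\theta_i,\qquad \ell=|L|,\qquad r=\tfrac1{12},\qquad S_0=\alpha+\tfrac14,\qquad S_1=\alpha+\tfrac34 .$$

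Call a minimizer $a$ *near* if $|\theta_a-\alpha|\le2r$. By (A), every branch obtained by changing the roles of at most three near players is feasible on $[S_0,S_1]$. All branches below have this form.

The feasible interval of $(K,\emptyset)$ has its right end in $[S_1,\alpha+1+r]$. At this end, some $u\in K$ has $t_u=1\ge t_i$. By (A), $\theta_u\in[\alpha,\alpha+2r]$. The branch $\mathcal A=(K\setminus\{u\},\{u\})$ meets $(K,\emptyset)$ there, so it is negative.

Symmetrically, at the left end of the feasible interval of $(L,\emptyset)$, some minimizer $v\notin L$ has $t_v=0$. Then $\theta_v\in[\alpha-2r,\alpha]$, and $\mathcal B=(L,\{v\})$ is positive.

On $\mathcal A$ we have $g(S_0)=S_0-\ell-t_u\ge\alpha-\ell-r$. On $\mathcal B$ we have $g(S_1)\le\alpha-\ell+r$. Comparing with these two points using (B), we obtain for every branch under consideration

$$g(S_1)\le\alpha-\ell-r\ \Rightarrow\ h(S_1)\le0,\qquad\quad g(S_0)\ge\alpha-\ell+r\ \Rightarrow\ h(S_0)>0. \tag{2}$$

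*Case 1: no member of $L$ is near.* The feasible interval of $\mathcal B$ has its right end in $[S_1,\alpha+1+r]$. There, (A) gives $t_a<t_v$ for all $a\in L$, so $t_v=1$. Hence $(L\cup\{v\},\emptyset)$ is positive. But this branch has $g(S_1)=\alpha-\ell-1/4$, contradicting (2).

*Case 2: no minimizer outside $K$ is near.* The feasible interval of $\mathcal A$ has its left end in $[\alpha-r,S_0]$. There, $t_z>t_u$ for all minimizers $z\notin K$, so $t_u=0$. Hence $(K\setminus\{u\},\emptyset)$ is negative. But this branch has $g(S_0)=\alpha-\ell+1/4$, contradicting (2).

*Case 3: some $a\in L$ and some $z\notin K$ are near.* Then $\theta_a+\theta_i+\theta_z=3\alpha\pm2r$. On the branch $(L\setminus\{a\},\{a,i,z\})$, for $S\in[S_0,S_1]$,

$$g(S)=S-(\ell-1)-t_a-t_i-t_z=\alpha-\ell+1-2(S-\alpha)\pm5r .$$

Since $1/2-5r=r$, both premises of (2) hold. So this branch has a feasible zero, a contradiction. ∎

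### 4.3 The algorithms

For small deviations, we use direct branches and apply Lemma 4 to the centers.

**Theorem 4.** *Every weighted two-action linear game with $\rho_{\rm row}\le1/6$ has an equilibrium in which at most three minimizers mix. Such an equilibrium can be computed with $O(n^3\log n)$ arithmetic operations on numbers of polynomial bit length.*

Example 1 shows that three is optimal.

As $\rho$ approaches one, the centers no longer predict the signals accurately enough. Damping resolves this difficulty. Under damping, moving $S$ and a bounded number of minimizers changes the whole profile by a bounded amount in $\ell_1$. All signals then move together, up to an error proportional to $\delta$.

We therefore sort the minimizers again, by their actual signals at the sign change. If few players cross the boundary between the two actions, Lemma 4 applies. If many cross it, they can mix simultaneously, and this yields a zero directly.

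**Theorem 5.** *Let $\gamma\in(0,1)$ be rational. For weighted two-action linear games with $\rho\le1-\gamma$ and $\delta\le\gamma^4/10^4$, an exact equilibrium can be computed in time polynomial in the input length and $1/\gamma$. For fixed $\gamma$, polynomial time also suffices under the sole assumption $\delta\le(1-\gamma)/n$.*

Both proofs are in Appendix A.

## 5 Ignored opponents and a third action

Another natural relaxation keeps the counts unweighted but lets each player overlook a few opponents.

**Theorem 6.** *There is a constant $\epsilon>0$ such that computing an $\epsilon$-Nash equilibrium is PPAD-hard for weighted two-action linear games with $a_i\in\{-1,1\}$, $w_{ij}\in\{0,1\}$, and at most two ignored opponents per player.*

After the utilities are normalized to $[0,1]$, the hard accuracy is $\Theta(1/n)$. The dynamics of Fasoulakis et al. [2026] take time $\operatorname{poly}(n)/\epsilon$. Unless PPAD has polynomial-time algorithms, no such guarantee extends to these games.

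With three actions, we let each utility be affine in the weighted counts $c_{i,b}=\sum_{j\ne i}w_{ij}\Pr[j\text{ plays }b]$, for $b\in\{0,1,2\}$.

**Theorem 7.** *Computing an exact equilibrium of a weighted three-action linear game is PPAD-complete, even if $\delta\le2^{-n}$.*

Both proofs are in Appendix B.

## 6 Conclusion

When individual deviations are small, two-action linear games remain tractable up to any fixed total deviation below one, and they are PPAD-complete at any fixed total deviation above one. Several cases remain open: $\rho=1$, the exact constant for $\delta$ between $1/n$ and $4/n$, and games in which each player ignores one opponent. Theorem 7 supports the conjecture of Fasoulakis et al. [2026] that more than two actions lead to hardness. It does not settle that conjecture, which concerns $\delta=0$.

## A Omitted proofs from Section 4

Throughout, $\Delta$ denotes a primed quantity minus the corresponding unprimed quantity.

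### A.1 Proof of Theorem 4

We use direct branches. For fixed $S$, the defining system is an $\ell_\infty$-contraction with factor $1/6$. Its solution is therefore unique and satisfies $\|\Delta\boldsymbol p\|_\infty\le\frac65|\Delta S|$. Hence every player's signal increases at rate at least $4/5$, and all branches are regular.

Take $\theta=\bar\theta$. Condition (A) follows from (1). If $S'\ge S+1/2$, then (1) also gives $\boldsymbol y'\ge\boldsymbol y$, which implies (B). Lemmas 3 and 4 now give an equilibrium with at most three mixing minimizers.

We trace a branch by parametric pivoting, in the manner of Pang and Chandrasekaran [1985]. For very negative $S$, every clipped coordinate is 0. Each signal crosses 0 once and 1 once, so the branch has at most $2n+1$ affine pieces.

On a piece, let $J$ be the set of coordinates strictly between 0 and 1. They solve a linear system with the strictly diagonally dominant matrix $I-(e_{ij})_{i,j\in J}$. At the next breakpoint, clipped coordinates whose signals reach 0 enter $J$, and those whose signals reach 1 leave it. Updating the inverse and finding the next breakpoint take $O(n^2)$ operations per change.

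Thus $O(n^3)$ operations find the feasible interval and either a feasible zero or the sign of the branch. All numbers have polynomial bit length by Cramer's rule. Binary search finds a zero or the index $\ell$ of Lemma 3 using $O(\log n)$ branches. The proof of Lemma 4 uses only a constant number of further branches. ∎

### A.2 Damped branches

Assume from now on that $\rho\le1-\gamma$ and $\delta\le\gamma^4/10^4$. For given $\sigma$ and $\boldsymbol x$, the maximizers' equations form a contraction. Let $Y(\sigma,\boldsymbol x)$ be their unique solution.

**Lemma A.1.** *Let $\boldsymbol y=Y(\sigma,\boldsymbol x)$ and $\boldsymbol y'=Y(\sigma',\boldsymbol x')$.*

*(i) If $\Delta\sigma\ge2\delta\|\Delta\boldsymbol x\|_1/\gamma$, then $\Sigma\Delta\boldsymbol y\ge0$.*

*(ii) $\|\Delta\boldsymbol y\|_1\le3\gamma^{-2}\big(|\Sigma\Delta\boldsymbol y|+\|\Delta\boldsymbol x\|_1\big)$.*

*Proof.* Split the maximizers' rows of $(e_{ij})$ into a block $G$ of maximizer columns and a block $H$ of minimizer columns. Since clip is nondecreasing and 1-Lipschitz, there is a diagonal matrix $D$ with entries in $[0,1]$ such that

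$$\Delta\boldsymbol y=D(\Delta\sigma\,\mathbf 1+H\Delta\boldsymbol x+G\Delta\boldsymbol y).$$

Put $N=D(I-GD)^{-1}=(I-DG)^{-1}D$. Then $\Delta\boldsymbol y=\Delta\sigma\,\boldsymbol u+\boldsymbol v$, where $\boldsymbol u=N\mathbf 1$ and $\boldsymbol v=NH\Delta\boldsymbol x$.

The row and column bounds give $\|(I-GD)^{-1}\|_\infty\le1/\gamma$ and $\|(I-DG)^{-1}\|_1\le1/\gamma$. Therefore

$$\|\boldsymbol u\|_1\le\frac{\operatorname{tr}D}\gamma,\qquad \|\boldsymbol v\|_1\le\frac{\delta\|\Delta\boldsymbol x\|_1\operatorname{tr}D}\gamma,\qquad\|\boldsymbol v\|_1\le\frac{\|\Delta\boldsymbol x\|_1}\gamma .$$

Next let $\boldsymbol c=D^{1/2}\mathbf 1$ and $\boldsymbol z=D^{1/2}(I-GD)^{-1}\mathbf 1$. Then $\boldsymbol z-\boldsymbol c=D^{1/2}GD^{1/2}\boldsymbol z$. Since $\|G\|_2\le\sqrt{\|G\|_1\|G\|_\infty}\le1$, we have $\|\boldsymbol z-\boldsymbol c\|_2\le\|\boldsymbol z\|_2$. Squaring gives

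$$\Sigma\boldsymbol u=\boldsymbol c^\top\boldsymbol z\ge\tfrac12\|\boldsymbol c\|_2^2=\tfrac12\operatorname{tr}D .$$

Together with the first bound on $\boldsymbol v$, this proves (i).

It also gives $\|\boldsymbol u\|_1\le2\Sigma\boldsymbol u/\gamma$. Hence

$$\|\Delta\boldsymbol y\|_1\le\frac2\gamma\big(|\Sigma\Delta\boldsymbol y|+\|\boldsymbol v\|_1\big)+\|\boldsymbol v\|_1,$$

and the second bound on $\boldsymbol v$ proves (ii). ∎

The damping equation reads

$$\sigma+\Sigma Y(\sigma,\boldsymbol x)=2S-\Sigma\boldsymbol x .$$

By (i), its left side is continuous and increases in $\sigma$ at rate at least 1. So each pair $(S,\boldsymbol x)$ determines $\sigma$ and $\boldsymbol y$, and hence also $g$, $h$ and all signals. Set

$$\eta=\gamma^2/1000,\qquad m=\lceil12/\gamma\rceil+1\le14/\gamma .$$

**Lemma A.2.** *For any two pairs $(S,\boldsymbol x)$ and $(S',\boldsymbol x')$, the following hold.*

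*(i) Every minimizer satisfies $|\Delta t_a-\Delta S|\le\eta\big(|\Delta S|+\|\Delta\boldsymbol x\|_1\big)$.*

*(ii) If $\Delta S\ge2\delta\|\Delta\boldsymbol x\|_1/\gamma$, $g'\le g$ and $h\le0$, then $h'\le0$.*

*Moreover, every damped branch with $|M|\le m$ is regular.*

*Proof.* We have $\Delta\sigma+\Sigma\Delta\boldsymbol y=2\Delta S-\Sigma\Delta\boldsymbol x$. By Lemma A.1(i), the two terms on the left can have opposite signs only if $|\Delta\sigma|\le\|\Delta\boldsymbol x\|_1$. In either case,

$$|\Sigma\Delta\boldsymbol y|\le2|\Delta S|+2\|\Delta\boldsymbol x\|_1 .$$

Lemma A.1(ii) now yields $\|\Delta\boldsymbol p\|_1\le10\gamma^{-2}(|\Delta S|+\|\Delta\boldsymbol x\|_1)$. Multiplying by $\delta$ proves (i).

For (ii), note that $\sigma=S+h$. If $h'>0\ge h$, then $\Delta\sigma>\Delta S$, so $\Sigma\boldsymbol y'\ge\Sigma\boldsymbol y$. This gives $h'=g'-\Sigma\boldsymbol y'\le h$, a contradiction.

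Finally, by (i), the equations for the players in $M$ form an $\ell_1$-contraction with factor at most $m\eta\le1/8$. Along the branch,

$$\|\Delta\boldsymbol x\|_1\le m|\Delta S|+\tfrac18\big(|\Delta S|+\|\Delta\boldsymbol x\|_1\big).$$

Thus $\|\Delta\boldsymbol x\|_1\le3m|\Delta S|$, and $|\Delta t_a-\Delta S|\le4m\eta|\Delta S|\le|\Delta S|/2$. ∎

### A.3 Proof of Theorem 5

We use damped branches. We first show that one of $O(n)$ explicit branches has a feasible zero. Suppose that none of the branches considered below has one.

**Localizing the sign change.** Lemma 3 gives sets $L=K_\ell$ and $K=L\cup\{i\}$ such that $(L,\emptyset)$ is positive and $(K,\emptyset)$ is negative. Both branches are feasible at $S^*=\bar\theta_i+1/2$.

Let $\boldsymbol x^*$ be the indicator vector of $L$, and let $T_a$ be the signal of minimizer $a$ at $(S^*,\boldsymbol x^*)$. By (1),

$$T_a\le1-\gamma/2\quad\text{for } a\in K,\qquad\quad T_a\ge\gamma/2\quad\text{for } a\notin L. \tag{3}$$

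Call a pair $(S,\boldsymbol x)$ *local* if $|S-S^*|\le2$ and $\|\boldsymbol x-\boldsymbol x^*\|_1\le3m$. We have $4m\eta\le\gamma/14$ and $12m\delta/\gamma\le\gamma/4$. So for local pairs, Lemma A.2 gives

$$t_a=T_a+(S-S^*)\pm\gamma/14, \tag{4}$$

$$S'\ge S+\gamma/4,\quad g'\le g,\quad h\le0\quad\Longrightarrow\quad h'\le0. \tag{5}$$

Call a minimizer $a$ *free* if $\gamma/2\le T_a\le1-\gamma/2$. Sort the minimizers by increasing $T_a$, and let $P_k$ consist of the first $k$. By (3), the player of rank $\ell+1$ is free. Comparing with this player and using (3) again shows that every member of $L\setminus P_\ell$ and of $P_\ell\setminus L$ is free. These two sets have the same size.

**Case 1: $|L\setminus P_\ell|\ge m$.** Choose sets $U\subseteq L\setminus P_\ell$ and $V\subseteq P_\ell\setminus L$ with

$$|U|=m,\qquad |V|=\Big\lfloor m-\sum_{a\in U}T_a\Big\rfloor .$$

By (3) and (4), the branch $((L\setminus U)\cup V,\,U)$ is feasible at $S^*+s$ whenever $|s|\le\gamma/4$. Since $m\gamma/14\le1$, it satisfies

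$$g(S^*+s)=S^*-\ell-(m-1)s\pm2 .$$

Now $(m-1)\gamma/4\ge3$. At $s=\gamma/4$ we get $g\le S^*-\ell-1$. Comparing with $(K,\emptyset)$ at $S^*$, (5) gives $h\le0$. At $s=-\gamma/4$ we get $g\ge S^*-\ell$. Comparing with $(L,\emptyset)$ at $S^*$, (5) gives $h>0$. The branch therefore has a feasible zero, a contradiction.

**Case 2: $|L\setminus P_\ell|<m$.** Define two indices:

- $k^-=\ell$ if $P_\ell=L$, and $k^-=\ell-1$ otherwise;
- $k^+=\ell+1$ if $P_{\ell+1}=K$, and $k^+=\ell+2$ otherwise.

If $P_\ell\ne L$, then $P_\ell$ contains a player outside $L$, so the player of rank $\ell$ is free by (3). Similarly, if $P_{\ell+1}\ne K$, then the player of rank $\ell+2$ is free. Hence all players of ranks $k^-+1,\dots,k^+$ are free. By (4), each branch $(P_k,\emptyset)$ with $k^-\le k\le k^+$ is feasible for $|S-S^*|\le\gamma/4$.

The branch $(P_{k^-},\emptyset)$ is positive. This is immediate if $P_{k^-}=L$. Otherwise it has $g(S^*-\gamma/4)\ge S^*-\ell$, and we apply (5) with $(L,\emptyset)$ at $S^*$. Symmetrically, $(P_{k^+},\emptyset)$ is negative.

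So for some $k$ with $k^-\le k<k^+$, the branch $(P_k,\emptyset)$ is positive and $(P_{k+1},\emptyset)$ is negative. Apply Lemma 4 to these sets with $\theta_a=S^*-T_a$. The player of rank $k+1$ is free, and the branches in that lemma differ from $(L,\emptyset)$ in at most $2m+2\le3m$ minimizers. Thus all points in its hypotheses are local. Conditions (A) and (B) follow from (4) and (5), and we again obtain a feasible zero.

**Computation.** The argument inspects $O(n)$ points. It uses the absence of zeros only to infer that two feasible points of one branch have the same nonzero sign. By following it, we therefore find either a feasible zero or two feasible points of one branch with opposite signs. It remains to evaluate branches, find their feasible intervals, and locate a zero between two such points.

For rational $S$, we approximate the profile on a branch by three nested procedures:

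1. Iterate the contraction that defines $Y$.
2. Use bisection to find $\sigma\in[2S-n,2S]$.
3. Iterate the contraction for the players in $M$.

The contraction factors are at most $1-\gamma$ and $1/8$, and the function in the bisection has slope at least 1. All maps involved have Lipschitz constants $\operatorname{poly}(n,1/\gamma)$. Hence $B$ correct bits take time polynomial in $B$, $1/\gamma$ and the input length.

Fixing the regime of each clip defines a rational polyhedron of polynomial description length, and the branch is the union of these polyhedra. Since $S$ determines the profile, each nonempty polyhedron is a point or an interval of a line. The following numbers therefore have polynomial bit length: the breakpoints, the values at the points $S$ that we use, and the unique roots of $t_a=0$ and $t_a=1$. Continued fractions recover the values exactly from their approximations. Bisection and continued fractions recover the roots, and hence the feasible intervals.

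Given a sign change of $h$, bisect until the interval contains at most one rational within the bit-length bound for breakpoints. Find that rational, if it exists, by continued fractions. Since $h$ is affine on each side of it, linear interpolation gives an exact zero.

Finally, suppose only that $\delta\le(1-\gamma)/n$. Then $\rho\le1-\gamma$, and $\delta\le\gamma^4/10^4$ whenever $n\ge10^4/\gamma^4$. For fixed $\gamma$, smaller games have a constant number of players and can be solved by enumerating supports. ∎

## B Omitted proofs from Section 5

### B.1 Proof of Theorem 6

Filos-Ratsikas et al. [2023] show that the following generalized circuit problem is PPAD-hard for some constant additive error. Each variable lies in $[0,1]$ and is the output of one gate, of the form $v=\operatorname{clip}(v'+v'')$ or $v=1-v'$. The task is to satisfy every gate up to that error.

Replace each gate input by a fresh double complement, and write each sum as the complement of $\operatorname{clip}(1-v'-v'')$. Errors grow by a factor of at most 6. So, for some constant $\epsilon_0>0$, it is PPAD-hard to solve systems of the form

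$$v_k=\operatorname{clip}\Big(1-\sum_{j\in I_k}v_j\Big)\pm\epsilon_0,\qquad |I_k|\le2,\quad k\notin I_k .$$

Fix $\kappa\le\min\{\epsilon_0/2,1/4\}$ with $1/\kappa$ an integer. For each $\lambda\in\{0,\kappa,2\kappa,\dots,1\}$, create a copy of the system with one maximizer per variable. Let $Q$ be the total number of maximizers. Player $k$ in copy $\lambda$ has threshold $2Q-1+\lambda$ and ignores exactly the players of $I_k$ in her own copy. Add $4Q$ minimizers who have threshold $2Q$ and ignore nobody. All slopes $a_i$ are $1$ or $-1$.

Consider a $\kappa^2$-Nash equilibrium. If $S<2Q-\kappa$, every minimizer plays 1 with probability at least $1-\kappa$, which gives $S\ge3Q$. If $S>2Q+1+\kappa$, every minimizer plays 1 with probability at most $\kappa$, which gives $S\le2Q$. Both cases are impossible, so some $\lambda$ satisfies $|S-2Q-\lambda|\le\kappa$.

For a maximizer, let $b=c_i-\tau_i=t_i-p_i$. If $b\ge0$, then

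$$|\operatorname{clip}(t_i)-p_i|=\min\{b,1-p_i\}\le\sqrt{b(1-p_i)}\le\kappa .$$

The case $b<0$ is symmetric. In copy $\lambda$ we have $t_k=1-\sum_{j\in I_k}p_j\pm\kappa$. This copy therefore solves the system with error at most $2\kappa\le\epsilon_0$. ∎

### B.2 Proof of Theorem 7

The games are polymatrix games, so the problem is in PPAD. We reduce from finding an exact equilibrium of a bimatrix game $(A,B)$ with entries in $[0,1]$, which is PPAD-hard [Chen et al., 2009]. The reduction implements the usual complementarity formulation of that problem.

Create one player for each row $i$ and one for each column $j$. With $\delta=2^{-n}$, set

$$w_{ij}=1+\delta A_{ij},\qquad w_{ji}=1-\delta B_{ij},$$

and let all other weights be 1. For actions $0,1,2$, the utilities are

$$\big(0,\ c_{i,2}-\tfrac12,\ -1\big)\ \text{ for row player } i,\qquad \big(0,\ -1,\ \tfrac12-c_{j,1}\big)\ \text{ for column player } j .$$

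Actions with utility $-1$ are strictly dominated. In an equilibrium, let $x_i$ be the probability that row player $i$ chooses action 1. Let $y_j$ be the probability that column player $j$ chooses action 2. Then

$$c_{i,2}=\Sigma\boldsymbol y+\delta(A\boldsymbol y)_i,\qquad c_{j,1}=\Sigma\boldsymbol x-\delta(B^\top\boldsymbol x)_j .$$

All weights exceed $1/2$. If some $x_i=1$, then every $c_{j,1}>1/2$. This forces $\boldsymbol y=\mathbf 0$ and hence $\boldsymbol x=\mathbf 0$, a contradiction. So every $x_i<1$, which requires every $c_{i,2}\le1/2$. It follows that every $y_j<1$, which requires every $c_{j,1}\ge1/2$. In particular, $\boldsymbol x\ne\mathbf 0$.

Each $i$ in the support of $\boldsymbol x$ has $c_{i,2}=1/2$. Hence $\boldsymbol y\neq\mathbf 0$, and $i$ maximizes $(A\boldsymbol y)_i$. Likewise, each $j$ in the support of $\boldsymbol y$ has $c_{j,1}=1/2$ and so maximizes $(B^\top\boldsymbol x)_j$. Therefore $(\boldsymbol x/\Sigma\boldsymbol x,\ \boldsymbol y/\Sigma\boldsymbol y)$ is an equilibrium of $(A,B)$. ∎
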